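# Worst-Case Rates of Continuous-Time Logit Fictitious Play in Identical Interest Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study continuous-time fictitious play (FP) with logit responses in two-player identical interest games, with payoffs in $[-1,1]$ and a fixed entropy weight $\tau>0$. Shamma and Arslan proved convergence by showing that the players' total opportunity for improvement, $V$, is integrable. From uniform initial frequencies, this gives $V\le\epsilon$ within time $O(1/\epsilon)$. We ask how far this estimate can be improved independently of the number of moves. For every $\tau$, we improve it to $\epsilon^{-1/2}$ times a power of $\log(1/\epsilon)$. For $\tau<2/\pi$, we construct games, depending on $\epsilon$, which show that the exponent $1/2$ is optimal. For each fixed $\tau<1/2$, a logarithmic factor is also necessary, and the worst-case time as $\epsilon\to0$ is $\epsilon^{-1/2}(\log(1/\epsilon))^{\Theta(1/\tau^2)}$. In this range, the integral of $V^p$ from uniform initial frequencies is bounded over all games if and only if $p>1/2$.**

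***Index Terms*—Convergence rate, fictitious play, identical interest games, lower bounds.**

## I. OVERVIEW

Fictitious play (FP) goes back to Brown [4]. Each player tracks the empirical frequencies of the opponent's moves and responds optimally to them. In the smoothed version considered here, a player is also paid $\tau$ times the entropy of its own strategy, so that the optimal response is a logit distribution.

Shamma and Arslan [16] analyzed the continuous-time dynamics through one function, $V$, the total amount that the players could gain by switching to their best responses. In zero-sum games, $V$ decays exponentially. In identical interest games, they showed that $\int_0^\infty V\,dt$ is finite. For bounded payoffs and uniform initial frequencies, their estimate does not depend on the number of moves. It shows that $V\le\epsilon$ is reached within time $O(1/\epsilon)$.

Related results for identical interest and potential games include the following: 1996, convergence of classical FP [14]; 2002, convergence of smoothed FP [11]; 2017, exponential convergence of unsmoothed continuous-time FP for almost all games and initial conditions [17]; 2022, size-independent polynomial bounds for an entropy-regularized policy gradient method [6]; 2023, exponential lower bounds for classical FP [15]; and 2026, exponential lower bounds for follow-the-regularized-leader [2]. These lower bounds do not cover logit FP with bounded payoffs and fixed $\tau$. For large $\tau$, logit dynamics converge exponentially [7], [18]. For any single game, the Łojasiewicz argument (see [1]) gives $\int_0^\infty\sqrt V\,dt<\infty$, and hence a time $O(\epsilon^{-1/2})$, but with no control of how the constant depends on the game.

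This note treats the worst case over all games. Let $T_\tau(\epsilon)$ be the supremum, over two-player identical interest games of all sizes with payoffs in $[-1,1]$, of the time needed to reach $V\le\epsilon$ from uniform initial frequencies. We prove that for fixed $\tau<1/2$ and all small $\epsilon$,

$$
\frac{c_\tau}{\sqrt\epsilon}\left(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\right)^{\max\{1,\ \lfloor 2/(\pi\tau^2)\rfloor-2\}}
\le T_\tau(\epsilon)\le
\frac{C_\tau}{\sqrt\epsilon}\,\bigl(\log(1/\epsilon)\bigr)^{\lfloor 1/\tau^2\rfloor-1}. \tag{1}
$$

Thus the estimate of [16] can be improved almost quadratically, while the Łojasiewicz estimate cannot be made uniform over games. As $\tau\to0$, the ratio of the two logarithmic exponents tends to $2/\pi$. To our knowledge, both inequalities are new.

For the upper bound, we show that the values of the potential at approximate equilibria form a set of small measure. This combines low-rank approximation of bounded matrices, as in [10], with the quantitative Sard theory of Yomdin [19] and the curve-length method of D'Acunto and Kurdyka [8]. For the lower bound, we start from a rotationally symmetric game with an attracting sphere of equilibria, as in mean-field vector spin models. A very small change of payoffs then makes FP follow a long winding valley on that sphere. The valley is a trigonometric variant of Nesterov's Chebyshev–Rosenbrock function (see [12]).

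Section II describes the model and recalls the integrability estimate. Section III proves the upper bound. Section IV constructs the slow games. Section V lists what remains open.

**Notation**

- $\Delta(n)$ is the probability simplex in $\mathbb R^n$, and $\mathbf 1$ is the all-ones vector.
- $\mathcal H(s)=-\sum_a s_a\log s_a$ is the entropy, and $\mathrm{KL}(s\|s')=\sum_a s_a\log(s_a/s'_a)$.
- $\sigma(x)_a=e^{x_a}/Z(x)$, where $Z(x)=\sum_a e^{x_a}$. Its Jacobian is $\operatorname{diag}(\sigma)-\sigma\sigma^T$.
- $|\cdot|$ is the Euclidean norm, and $\operatorname{meas}$ is Lebesgue measure on $\mathbb R$.
- $c$ and $C$ are positive constants that may change from line to line. These, and the constants in $O(\cdot)$, never depend on $\epsilon$ or on the numbers of moves.

## II. FICTITIOUS PLAY SETUP

### A. Static Game

A *game* will mean an $m_1\times m_2$ matrix $M$ with entries in $[-1,1]$. Player $i$ chooses $q_i\in\Delta(m_i)$ and receives $q_1^TMq_2+\tau\mathcal H(q_i)$. The best responses are

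$$\beta_1(q_2)=\sigma(Mq_2/\tau),\qquad \beta_2(q_1)=\sigma(M^Tq_1/\tau).$$

Write $\Delta=\Delta(m_1)\times\Delta(m_2)$, $q=(q_1,q_2)$, and $\beta(q)=(\beta_1(q_2),\beta_2(q_1))$. On $\Delta$, every component of $\beta_i$ satisfies

$$e^{-2/\tau}\le m_i(\beta_i)_a\le e^{2/\tau}. \tag{2}$$

The gain available to player $i$ from switching to $\beta_i$ is $\tau\,\mathrm{KL}(q_i\|\beta_i)$. By Pinsker's inequality, the total opportunity for improvement satisfies

$$V(q):=\tau\sum_{i=1}^2\mathrm{KL}(q_i\|\beta_i)\ \ge\ \frac\tau4\|\beta(q)-q\|_1^2. \tag{3}$$

### B. Continuous-Time Fictitious Play

Continuous-time FP is the system

$$\dot q=\beta(q)-q. \tag{4}$$

Define the potential $\Phi(q)=q_1^TMq_2+\tau\mathcal H(q_1)+\tau\mathcal H(q_2)$. Solutions are interior for $t>0$, and

$$\dot\Phi=\tau\sum_i(\beta_i-q_i)^T(\log\beta_i-\log q_i)\ \ge\ V. \tag{5}$$

This is the inequality behind [16, Th. 3.1]. We use its integrated form as follows.

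*Lemma 2.1:* For any solution of (4), let $t_0=\log(1+V(q(0)))$. Then $\int_{t_0}^\infty V\,dt\le10$.

*Proof:* Put $\mathcal D(q)=\tau\sum_i\mathrm{KL}(q_i\|\mathbf 1/m_i)\ge0$. Up to an additive constant, $\Phi=q_1^TMq_2-\mathcal D$. By (5), the integral is at most $2+\mathcal D(q(t_0))$.

By (2), $\mathcal D(\beta(q))\le4$ and $\mathcal D(q)\le V(q)+4$. The point $q(t_0)$ is an average of $q(0)$, with weight $e^{-t_0}$, and of values of $\beta$. Convexity gives $\mathcal D(q(t_0))\le e^{-t_0}(V(q(0))+4)+4\le8$. ■

### C. Convergence Time

The *uniform start* is $q_i(0)=\mathbf 1/m_i$. It has $V(q(0))\le4$ by (2). Define

$$T_\tau(\epsilon)=\sup_{m_1,m_2,M}\ \inf\{t\ge0: V(q(t))\le\epsilon\},$$

where $q$ is the solution from the uniform start. Lemma 2.1 gives $T_\tau(\epsilon)\le\log5+10/\epsilon$.

## III. AN UPPER BOUND FOR GAMES OF ALL SIZES

Fix $\tau>0$ and set $r=\max\{1,\lfloor\tau^{-2}\rfloor\}$. Constants in this section depend only on $\tau$.

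### A. Values of the Potential at Approximate Equilibria

Lemma 2.1 allows the potential to rise by a constant while $V$ stays of order $\epsilon$. The next lemma rules this out.

*Lemma 3.1:* There are $C$ and $\gamma_0\in(0,1/e)$ such that, for every game and every $0<\gamma\le\gamma_0$,

$$\operatorname{meas}\{\Phi(q):q\in\Delta,\ V(q)\le\gamma^2\}\le C\gamma\,(\log(1/\gamma))^{r-1}.$$

We will reduce it to the following estimate for polynomials, which is of the type developed in [8], [19].

*Lemma 3.2:* Let $P$ be a real polynomial on $\mathbb R^r$ of degree at most $L$, where $L\ge1$, and let $\gamma>0$. The set

$$\{P(x):|x|\le1,\ |\nabla P(x)|\le\gamma\}$$

is covered by at most $C_rL^r$ intervals of total length at most $C_r\gamma L^{r-1}$.

*Proof:* We use Milnor's theorem [13]: a subset of $\mathbb R^n$ defined by polynomial equations of degree at most $d$ has at most $d(2d-1)^{n-1}$ connected components.

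By Sard's theorem, choose $e_0\in(0,3\gamma^2)$ so that zero is a regular value of

$$Q(x)=(4-|x|^2)(2\gamma^2-|\nabla P(x)|^2)-e_0.$$

The compact set $B=\{|x|\le2,\ Q\ge0\}$ lies in the open ball of radius two and contains all the points $x$ in the statement. On $B$, we have $|\nabla P|\le2\gamma$. Every component of $B$ contains a component of $\{Q=0\}$, so $P(B)$ consists of at most $C_rL^r$ intervals. It remains to bound their total length. This is immediate for $r=1$, so let $r\ge2$.

Put $Y_0=\mathbb R^r$ and $Y_1=\{Q=0\}$. Almost every $s$ is a regular value of $P$ on both manifolds. For such $s$, and almost every $a\in\mathbb R^r$, the function $a^Tx$ has only nondegenerate critical points on both level sets $Y_j\cap\{P=s\}$. Points of a zero-dimensional level set count as nondegenerate. By Fubini's theorem, we can fix one $a$ that has this property for almost every $s$. Define

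$$
\begin{aligned}
\Gamma_0&=\{x:\operatorname{rank}(\nabla P,a)\le1\},\\
\Gamma_1&=\{x:Q=0,\ \operatorname{rank}(\nabla P,\nabla Q,a)\le2\}.
\end{aligned}
$$

Both sets are given by equations of degree at most $3L$. Let $\Gamma_j^*\subset\Gamma_j$ consist of the regular points of $P|_{Y_j}$ that are nondegenerate critical points of $a^Tx$ on their level set. By the implicit function theorem, $\Gamma_j^*$ is a smooth curve and is relatively open in $\Gamma_j$.

A transversal intersection of $\Gamma_j^*$ with a hyperplane $\{x_i=v\}$ is therefore an isolated point of $\Gamma_j\cap\{x_i=v\}$. There are at most $(6L)^{r-1}$ such points. Integrating over $v\in[-2,2]$ and summing over $i$ shows that $\Gamma_j^*\cap B$ has length at most $4r(6L)^{r-1}$.

For almost every $s\in P(B)$, a maximizer of $a^Tx$ on $B\cap\{P=s\}$ belongs to $\Gamma_0^*\cup\Gamma_1^*$. Hence $\operatorname{meas}P(B)$ is at most $2\gamma$ times the sum of the two lengths. ■

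*Proof: (Lemma 3.1)* The argument has four steps.

*Step 1: Analytic estimates.* For $u=(u_1,u_2)$, put $\|u\|^2=m_1|u_1|^2+m_2|u_2|^2$, so that $\|u\|_1\le\sqrt2\|u\|$. The entropy terms cancel in

$$\Psi(q):=\Phi(q)+V(q)=\tau\log Z(Mq_2/\tau)+\tau\log Z(M^Tq_1/\tau)-q_1^TMq_2.$$

Differentiation gives $D\Psi(q)u=u_1^TM(\beta_2-q_2)+(\beta_1-q_1)^TMu_2$, so

$$|D\Psi(q)u|\le\|\beta(q)-q\|_1\|u\|_1. \tag{6}$$

Perturb $q\in\Delta$ by a complex vector of $\ell^1$ norm less than $\tau/2$. Each exponential, and hence each sum $Z$, is multiplied by a number within $e^{1/2}-1<2/3$ of one. Thus $\beta$ and $\Psi$ are holomorphic on this complex ball. There they satisfy $\|\beta\|\le C$, by (2), and $|\Psi-\Psi(q)|\le C$.

On the ball of half the radius, Cauchy's estimates bound the first two derivatives of $\beta$ and $\Psi$ by $C$. Here arguments are measured in $\|\cdot\|_1$ and values of $\beta$ in $\|\cdot\|$. Together with (6), this shows the following for small $\gamma$. If $q\in\Delta$, $\|\beta(q)-q\|_1=O(\gamma)$, and $\|q'-q\|_1=O(\gamma)$, then

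$$\|\beta(q')-q'\|_1=O(\gamma),\qquad \Psi(q')=\Psi(q)+O(\gamma^2). \tag{7}$$

Now suppose that $V(q)\le\gamma^2$, and put $p=\beta(\beta(q))$. By (3) and the derivative bounds, $\|p-q\|_1=O(\gamma)$ and $\|\beta(p)-p\|\le C_0\gamma$. By (7), $\Phi(q)=\Psi(p)+O(\gamma^2)$. It therefore suffices to bound the measure of an $O(\gamma^2)$-neighborhood of $\Psi(E)$, where

$$X=\beta(\beta(\Delta)),\qquad E=\{p\in X:\|\beta(p)-p\|\le C_0\gamma\}.$$

*Step 2: A bounded number of pieces.* The matrix $\hat M=M/\sqrt{m_1m_2}$ has Frobenius norm at most one. For each $j$, truncating its singular value decomposition approximates it within $j^{-1/2}$ in operator norm by a matrix of rank at most $j$ and norm at most one.

Let $p,p'\in\beta(\Delta)$. By (2) and the formula for the Jacobian of $\sigma$, we have $|\sqrt{m_2}\,p_2|\le C$ and

$$\sqrt{m_1}\,|\beta_1(p_2)-\beta_1(p_2')|\le C\,|\hat M\sqrt{m_2}(p_2-p_2')|.$$

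The same holds with the players exchanged. Taking $j$ large and covering a $j$-dimensional ball, we can split $X$ into pieces of any prescribed $\|\cdot\|$-diameter. The number of pieces depends only on that diameter and on $\tau$. The diameter will be fixed in Step 3.

*Step 3: Reduction to $r$ variables.* Consider a piece containing a point $p^0\in E$, and put $\bar p=\beta(p^0)$. On the space $\mathcal T=\{u:\mathbf 1^Tu_1=\mathbf 1^Tu_2=0\}$, use the inner product

$$\langle u,u'\rangle_*=\sum_{i,a}u_{ia}u'_{ia}/\bar p_{ia}.$$

By (2), its norm is uniformly equivalent to $\|\cdot\|$. The operator $J=D\beta(p^0)|_{\mathcal T}$ satisfies

$$\langle u,Ju'\rangle_*=\tau^{-1}\bigl(u_1^TMu_2'+(u_1')^TMu_2\bigr).$$

So $J$ is self-adjoint. Its positive eigenvalues are singular values of a compression of $\tau^{-1}\operatorname{diag}(\bar p_1)^{1/2}M\operatorname{diag}(\bar p_2)^{1/2}$. Their squares sum to at most

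$$\tau^{-2}\sum_{a,b}\bar p_{1a}\bar p_{2b}M_{ab}^2\le\tau^{-2}.$$

Let $U$ be spanned by eigenvectors for the $r$ largest eigenvalues, or let $U=\mathcal T$ if $\dim\mathcal T<r$. On $U^\perp$, all eigenvalues are at most $(\tau^2(r+1))^{-1/2}<1$. Hence $I-J$ has an inverse on $U^\perp$ of norm at most $C$.

Let $\Pi$ be the orthogonal projection onto $U^\perp$, and let $R(u)=\beta(p^0+u)-\beta(p^0)-Ju$. For $x$ and $y$ in the complexifications of $U$ and $U^\perp$, define

$$\mathcal G_x(y)=(I-J)^{-1}\Pi\,[\beta(p^0)-p^0+R(x+y)].$$

With $p=p^0+x+y$, we have

$$\mathcal G_x(y)-y=(I-J)^{-1}\Pi(\beta(p)-p). \tag{8}$$

Step 1 gives $\|R(u)\|_*\le C\|u\|_*^2$ and $\|DR(u)\|_*\le C\|u\|_*$ on a ball of fixed radius. Choose a small $\rho>0$, and then a small $\gamma_0$. For every $\|x\|_*<\rho$, the map $\mathcal G_x$ is then a $1/2$-contraction of $\{\|y\|_*\le\rho\}$ into itself. Its fixed point $y(x)$ is a uniform limit of holomorphic iterates, so it is holomorphic. It is real for real $x$. Consequently,

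$$g(x)=\Psi(p^0+x+y(x))-\Psi(p^0)$$

is holomorphic and bounded by $C$ on $\{\|x\|_*<\rho\}$.

Choose the diameter in Step 2 so that the piece lies within $\|\cdot\|_*$-distance $\rho/4$ of $p^0$. If $p=p^0+x+y$ belongs to the piece and to $E$, then (8) and the contraction property give $\|y-y(x)\|_*=O(\gamma)$. Cauchy's estimate gives $\|Dy(x)\|_*\le C$. By (6) and (7),

$$\|\nabla g(x)\|_*=O(\gamma),\qquad \Psi(p)=\Psi(p^0)+g(x)+O(\gamma^2). \tag{9}$$

*Step 4: Polynomial approximation.* Let $P$ be the Taylor polynomial of $g$ of degree $L=\lceil2\log_2(1/\gamma)\rceil$. By Cauchy's estimates, $g-P$ and its gradient are $O(2^{-L})=O(\gamma^2)$ on $\{\|x\|_*\le\rho/4\}$. Thus (9) holds with $P$ in place of $g$.

Apply Lemma 3.2 in rescaled orthonormal coordinates, adding dummy variables if $\dim U<r$. The piece contributes at most

$$C(\gamma L^{r-1}+\gamma^2L^r)\le C\gamma(\log(1/\gamma))^{r-1}$$

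to the measure of the neighborhood in Step 1. Summing over the pieces completes the proof. ■

### B. Time Spent Away from Approximate Equilibria

The next theorem bounds the total time during which $V>\epsilon$, and hence also the first time at which $V\le\epsilon$.

*Theorem 3.1:* Let $\tau>0$ and $r=\max\{1,\lfloor\tau^{-2}\rfloor\}$. There is a constant $C_\tau$ such that, for every game, every solution of (4), and every $0<\epsilon\le1/e$,

$$\operatorname{meas}\{t\ge0:V(q(t))>\epsilon\}\le\log(1+V(q(0)))+\frac{C_\tau}{\sqrt\epsilon}\,(\log(1/\epsilon))^{r-1}.$$

*Proof:* For each $j\ge1$ with $\gamma_j:=2^j\sqrt\epsilon\le\gamma_0$, let

$$I_j=\{t>0:\gamma_j^2/4<V(q(t))\le\gamma_j^2\}.$$

Since $\Phi(q(t))$ is nondecreasing, (5) and Lemma 3.1 give

$$\frac{\gamma_j^2}{4}\operatorname{meas}I_j\le\int_{I_j}\dot\Phi\,dt=\operatorname{meas}\Phi(q(I_j))\le C\gamma_j(\log(1/\epsilon))^{r-1}.$$

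The measures of the $I_j$ therefore sum to at most $C\epsilon^{-1/2}(\log(1/\epsilon))^{r-1}$. At all other positive times with $V>\epsilon$, we have $V>\gamma_0^2/4$. By Lemma 2.1, those times have measure at most $t_0+40/\gamma_0^2$. ■

## IV. GAMES IN WHICH FICTITIOUS PLAY IS SLOW

Let $k\ge2$. Let $S$ be the unit sphere in $\mathbb R^k$, and let $dx$ be its uniform probability measure. Define

$$\tau_k=\int_S|x_1|\,dx.$$

Then $\tau_2=2/\pi$ and $\tau_3=1/2$. For a standard Gaussian vector $\xi\in\mathbb R^k$, we have $\sqrt{2/\pi}=\tau_k\,\mathbb E|\xi|$ and $\mathbb E|\xi|<\sqrt k$. Hence

$$\tau_k>\sqrt{2/(\pi k)}. \tag{10}$$

Fix $0<\tau<\tau_k$. Constants in this section depend only on $k$ and $\tau$.

We use some standard facts about spherical harmonics [9]. The harmonics of degree $\ell\ge1$ form a space of dimension $d_\ell$, where $k\le d_\ell\le(\ell+1)^k$. On this space, $\|\cdot\|_\infty\le\sqrt{d_\ell}\,\|\cdot\|_{L^2}$. By the Funk–Hecke theorem, an integral operator whose kernel is a continuous function of $x^Tx'$ acts on this space as a scalar.

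### A. An Attracting Sphere of Equilibria

By (10) and polynomial approximation of the sign function, there is an odd polynomial $K$ with $|K|\le1$ on $[-1,1]$ and

$$\lambda_1:=\int_SK(x_1)x_1\,dx>\max\{\tau,1/\sqrt{2k}\}.$$

Let $\lambda_\ell$ be the eigenvalue of the kernel $K(x^Tx')$ in degree $\ell$. This agrees with the definition of $\lambda_1$. Since $\sum_\ell d_\ell\lambda_\ell^2=\iint K^2\le1$ and $k\lambda_1^2>1/2$,

$$|\lambda_\ell|<\lambda_1\qquad(\ell\ge2). \tag{11}$$

We first use a continuum of moves, $\Omega=S\times\{0,1\}$. Let $\mu$ be the probability measure under which the point of $S$ is uniform and, independently, the label is $0$ with probability $\nu$. Moves with label $1$ will create the sphere of equilibria. Moves with label $0$ will be used to steer along it. For a parameter $\alpha$ near one, define the symmetric kernel

$$
G\bigl((x,\iota),(x',\iota')\bigr)=
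\begin{cases}
\alpha K(x^Tx')/\lambda_1,&\iota=\iota'=1,\\
x^Tx',&\text{otherwise.}
\end{cases}
$$

Let $\mathcal Z$ be the finite-dimensional space of functions on $\Omega$ that are linear in $x$ on label $0$ and are odd polynomials of degree at most $\deg K$ on label $1$. It contains every $G(\cdot,\omega)$. For $z\in\mathcal Z$, let $\pi_z$ be the probability measure proportional to $e^z\mu$, and put

$$F(z)=\int G(\cdot,\omega)\,\pi_z(d\omega)-z.$$

The equation $\dot z=F(z)$ describes the payoffs, divided by $\tau$, under FP with common payoff $\tau G$ and equal initial frequencies.

*Lemma 4.1:* One can choose $\alpha>1$ and $\nu\in(0,1)$, with $1/\nu$ an integer, so that $F$ has zeros $z_\theta$, $\theta\in S$, with the following properties.

1. The value $z_\theta(x,\iota)$ depends only on $\theta^Tx$ and $\iota$, and $z_\theta(x,0)=\kappa\,\theta^Tx$ for some $\kappa>0$.
2. $\tau(\|G\|_\infty+2\|z_\theta\|_\infty)<1$.
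3. $DF(z_\theta)$ has the eigenvalue zero with multiplicity $k-1$. Its eigenspace is the tangent space of $\Sigma=\{z_\theta:\theta\in S\}$. All other eigenvalues have negative real part.

*Proof:* First take $\nu=0$, and write $z(x,1)=h(x)$ and $z(x,0)=v^Tx$. The system is triangular:

$$\dot h(x)=\frac{\alpha}{\lambda_1}\frac{\int K(x^Tx')e^{h(x')}dx'}{\int e^h}-h(x),\qquad \dot v=\frac{\int xe^{h(x)}dx}{\int e^h}-v.$$

The first vector field is odd in $h$, by the substitution $x'\to-x'$, so it has no quadratic terms. Its eigenvalues at zero are $\alpha\lambda_\ell/\lambda_1-1$. At $\alpha=1$, exactly $k$ of them vanish, and the rest are negative by (11). The second equation adds only the eigenvalue $-1$.

Fix $\theta$ and restrict to the invariant subspace of functions of $\theta^Tx$ and $\iota$. There the zero eigenvalue is simple. At $h=s\,\theta^Tx$, the degree-one component of $\dot h$ is $\theta^Tx$ times

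$$\alpha k\frac{\int x_1e^{sx_1}dx}{\int e^{sx_1}dx}-s=(\alpha-1)s-\frac{\alpha s^3}{k(k+2)}+O(s^5).$$

Here we used $\int x_1^2=1/k$ and $\int x_1^4=3/(k(k+2))$. As there are no quadratic terms, this also gives the cubic coefficient on the center manifold [5]. The bifurcation at $\alpha=1$ is therefore a supercritical pitchfork.

For $\alpha$ slightly above one, we obtain an equilibrium with $s>0$ and $s^2\sim k(k+2)(\alpha-1)$. Within the subspace, its critical eigenvalue is asymptotic to $-2(\alpha-1)$, and its other eigenvalues have negative real part. The equilibrium equations give $v=s\theta/(\alpha k)$, which proves 1). As $\alpha\downarrow1$, the equilibrium tends to zero, while $\tau\|G\|_\infty\le\tau\alpha/\lambda_1\to\tau/\lambda_1<1$. This proves 2).

On all of $\mathcal Z$, exactly $k$ eigenvalues are near zero, and the others have negative real part. One of the $k$ is the negative critical eigenvalue. Rotating $\theta$ gives $k-1$ independent null vectors. This proves 3).

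Now fix $\alpha$. The Jacobian is invertible on the subspace, so the equilibrium persists there for small $\nu>0$. Its rotations still give $k-1$ null vectors. The remaining assertions persist by continuity. ■

### B. Slow Motion Along the Sphere

Fix $\alpha$ and $\nu$ as in Lemma 4.1. For a continuous function $b$ on $\Omega$, define

$$(\mathcal C_zb)(\omega)=\operatorname{Cov}_{\pi_z}(G(\omega,\cdot),b),\qquad \bar b(\theta)=\int b\,d\pi_{z_\theta}.$$

Then $\mathcal C_zb\in\mathcal Z$ and $DF(z)=\mathcal C_z-I$. If each move $\omega$ receives a small bonus $\tau b(\omega)$, the vector field changes by $\mathcal C_zb$ to first order. The next lemma identifies the resulting motion. Gradients on $S$ refer to the round metric.

*Lemma 4.2:* There are a smooth map $\vartheta$ from a neighborhood of $\Sigma$ to $S$, with bounded derivative and $\vartheta(z_\theta)=\theta$, and a constant $c_0>0$ with the following property. Let $\zeta$ be small and $\|b\|_\infty\le\zeta$. Suppose that $z(0)$ is within $O(\zeta)$ of $\Sigma$ and

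$$\dot z=F(z)+\mathcal C_zb+O(\zeta^2). \tag{12}$$

Then $z(t)$ stays within $O(\zeta)$ of $\Sigma$, and $\theta(t)=\vartheta(z(t))$ satisfies, uniformly for $t\ge0$,

$$\dot\theta=c_0\nabla\bar b(\theta)+O(\zeta^2).$$

*Proof:* Put $\langle u,u'\rangle_\theta=\operatorname{Cov}_{\pi_{z_\theta}}(u,u')$. This is an inner product on $\mathcal Z$, since $\mu$ has full support and $\mathcal Z$ contains no nonzero constant. The symmetry of $G$ gives

$$\langle u,\mathcal C_{z_\theta}u'\rangle_\theta=\langle\mathcal C_{z_\theta}u,u'\rangle_\theta \tag{13}$$

for all continuous $u$ and $u'$. Let $\mathcal N_\theta$ be the orthogonal complement in $\mathcal Z$ of the tangent space of $\Sigma$ at $z_\theta$. By (13) and Lemma 4.1, $DF(z_\theta)$ preserves $\mathcal N_\theta$ and is negative definite there, uniformly in $\theta$.

Every $z$ near $\Sigma$ has smooth tubular coordinates $z=z_\theta+n$ with $n\in\mathcal N_\theta$. Set $\vartheta(z)=\theta$ and $W(z)=\langle n,n\rangle_\theta$. Since $n$ is orthogonal to the tangent space, $DW(z)u=2\langle n,u\rangle_\theta+O(|n|^2|u|)$. Along (12), while $n$ is small,

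$$\dot W=2\langle n,DF(z_\theta)n\rangle_\theta+O(|n|^3+\zeta|n|)\le-cW+C\zeta^2.$$

Hence $|n|=O(\zeta)$ for all time. Since $D\vartheta(z_\theta)$ vanishes on $\mathcal N_\theta$, it follows that

$$\dot\theta=D\vartheta(z_\theta)\,\mathcal C_{z_\theta}b+O(\zeta^2).$$

Let $e$ be tangent to $S$ at $\theta$, and let $\xi$ be the derivative of $z_\theta$ in the direction $e$. Rotational symmetry gives $\langle\xi,\xi\rangle_\theta=|e|^2/c_0$ for a constant $c_0>0$. Also $\mathcal C_{z_\theta}\xi=\xi$, so (13) gives

$$\langle\xi,\mathcal C_{z_\theta}b\rangle_\theta=\langle\xi,b\rangle_\theta=D\bar b(\theta)e.$$

Thus $D\vartheta(z_\theta)\,\mathcal C_{z_\theta}b=c_0\nabla\bar b(\theta)$. ■

### C. A Long Valley

Let $\theta^0=(0,\dots,0,1)\in S$.

*Lemma 4.3:* For every large integer $N$, with $\eta=N^{-3k}$, there is a polynomial $f$ of degree at most $CN$, with $|f|\le C$ on $S$, that has the following property. If a $C^1$ curve $\theta:[0,\infty)\to S$ satisfies

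$$|\theta(0)-\theta^0|\le e^{-N},\qquad |\dot\theta-\nabla f(\theta)|\le e^{-N},$$

then

$$|\dot\theta(t)|\ge c\,\eta N^{2-k}\qquad\text{for }0\le t\le cN^{2k-4}/\eta.$$

*Proof:* Put $d=k-1$, $\phi(s)=\sin(\pi Ns)$, and $u_j=4\sqrt k\,\theta_j$ for $1\le j\le d$. Define

$$y_j=u_{j+1}-\phi(u_j)\quad(1\le j<d),\qquad f_0=\eta u_1-\sum_{j<d}y_j^2.$$

Obtain $f$ from $f_0$ by replacing the sine with its Taylor polynomial of degree $C'N$. For a large constant $C'$, the $C^1$ distance between $f$ and $f_0$ on $S$ is at most $e^{-N}$.

Consider the region

$$\mathcal R=\{\theta\in S:\theta_k>0,\ |u_1|\le1,\ |y_j|\le1\text{ for all }j\}.$$

There $|u_j|\le2$ and $\sum_{j\le d}\theta_j^2\le1/4$, so $u$ is a chart with distortion bounded independently of $N$. The variables $(u_1,y)$ are also coordinates. The vector field $\partial/\partial u_1$ at fixed $y$ has length at most $CN^{d-1}$, and the derivative of $f_0$ along it is $\eta$. Therefore

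$$|\nabla f_0|\ge c\,\eta N^{1-d}\quad\text{on }\mathcal R.$$

Let $T$ be the first time at which the curve reaches the boundary of $\mathcal R$. Until then, for large $N$, we have $|\dot\theta-\nabla f_0|\le2e^{-N}\le|\nabla f_0|/2$. This gives the claimed lower bound on the speed, and also

$$\frac{d}{dt}f_0(\theta)\ge\frac12|\nabla f_0|^2\ge\frac29|\dot\theta|^2.$$

It remains to bound $T$ from below, and we may assume that it is finite. Initially $f_0\ge-\eta$, while $f_0\le\eta-\sum y_j^2$ on $\mathcal R$. Hence

$$\sum_jy_j^2\le2\eta\ \text{ on }[0,T],\qquad \int_0^T|\dot\theta|^2dt\le9\eta. \tag{14}$$

In particular, $|u_1(T)|=1$. So $u_1$ traverses $[1/2,1]$ or $[-1,-1/2]$.

We claim that the curve has length at least $cN^{d-1}$ on $[0,T]$. This is clear for $d=1$. For $d\ge2$, let $\psi$ be the $(d-1)$-fold iterate of $\phi$. By (14), for large $N$,

$$|u_d-\psi(u_1)|\le d(\pi N)^{d}\sqrt{2\eta}\le1/2.$$

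The map $\phi$ has at least $N/4$ monotone branches onto $[-1,1]$ within any interval of length $1/2$, and at least $N$ such branches within $[-1,1]$. Thus $u_1$ crosses at least $N^{d-1}/4$ such branches of $\psi$. During each crossing, $u_d$ changes by at least one. This proves the claim.

The Cauchy–Schwarz inequality and (14) now give $cN^{2d-2}\le9\eta T$. ■

### D. The Finite Games

A *spherical design of strength* $s$ is a finite subset of $S$ on which the average of every polynomial of degree at most $s$ equals its integral. Bondarenko, Radchenko, and Viazovska [3] proved that such designs exist with $O(s^{k-1})$ points.

*Theorem 4.1:* Let $k\ge2$ and $0<\tau<\tau_k$. There is $c>0$ such that, for every sufficiently small $\epsilon$, some game with $O((\log(1/\epsilon))^{k-1})$ moves per player has a solution of (4) with $V(q(0))\le1$ and

$$V(q(t))>\epsilon\qquad\text{for all }\ 0\le t\le\frac{c}{\sqrt\epsilon}\left(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\right)^{k-2}. \tag{15}$$

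There is also a game with $O(\epsilon^{-1}(\log(1/\epsilon))^{k-1})$ moves per player in which (15) holds from the uniform start.

*Proof:*

*Step 1: Choice of the bonus.* The Funk–Hecke eigenvalue of the kernel $e^{\kappa\theta^Tx}$ in degree $\ell$ is

$$\chi_\ell=\Gamma(k/2)(2/\kappa)^{k/2-1}I_{\ell+k/2-1}(\kappa)\ \ge\ \frac{\Gamma(k/2)(\kappa/2)^\ell}{\Gamma(\ell+k/2)}.$$

Here $I$ is the modified Bessel function, and the inequality keeps the first term of its positive series.

Decompose the polynomial of Lemma 4.3 into harmonics, $f=\sum_{\ell\le CN}f_\ell$. The number $Z_0=\int e^{z_\theta}d\mu$ does not depend on $\theta$. Define

$$w=\frac{Z_0}{c_0\nu}\sum_\ell\frac{f_\ell}{\chi_\ell},\qquad b(x,0)=\delta w(x),\qquad b(x,1)=0,$$

where $\delta>0$ is chosen below. By Lemma 4.1, $\bar b(\theta)=(\delta\nu/Z_0)\int w(x)e^{\kappa\theta^Tx}dx$. Hence

$$c_0\bar b=\delta f. \tag{16}$$

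The bounds on $\chi_\ell$ and $d_\ell$ give $\|w\|_\infty\le N^{C_1N}$ for a constant $C_1$.

Let $N$ be the largest integer with $N^{C_1N}\le\epsilon^{-1/8}$. Then $N$ has order $\log(1/\epsilon)/\log\log(1/\epsilon)$. For a constant $A\ge1$, to be fixed in Step 3, put

$$\delta=A\sqrt\epsilon\,N^{k-2}/\eta,\qquad \zeta=\delta\epsilon^{-1/8}.$$

As $\epsilon\to0$, both $\delta$ and $\zeta$ tend to zero, and

$$\|b\|_\infty\le\zeta,\qquad \epsilon\le\zeta^2,\qquad \zeta^2/\delta=\epsilon^{1/4-o(1)}=o(e^{-N}). \tag{17}$$

*Step 2: The game.* Take a design of strength $s=\lceil\log(1/\epsilon)\rceil$ with $O(s^{k-1})$ points. List each point once with label $0$ and $1/\nu-1$ times with label $1$. Call the resulting moves $\omega_1,\dots,\omega_m$, and define

$$M_{ij}=\tau\bigl(G(\omega_i,\omega_j)+b(\omega_i)+b(\omega_j)\bigr).$$

By Lemma 4.1, these entries lie in $[-1,1]$ for small $\epsilon$. Let

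$$n_j=\bigl\lceil\epsilon^{-1}e^{z_{\theta^0}(\omega_j)}\bigr\rceil,$$

and start both players at the distribution proportional to $(n_j)$. Since $M$ is symmetric, $q_1(t)=q_2(t)=:p(t)$ for all $t$.

Put $z(t)=\sum_jp_j(t)G(\cdot,\omega_j)\in\mathcal Z$, so that $\|z\|_\infty\le\|G\|_\infty$. The best response gives move $j$ a weight proportional to $e^{z(\omega_j)+b(\omega_j)}$. Therefore

$$\dot z=\frac{m^{-1}\sum_jG(\cdot,\omega_j)e^{z(\omega_j)+b(\omega_j)}}{m^{-1}\sum_je^{z(\omega_j)+b(\omega_j)}}-z. \tag{18}$$

In both averages, replace $e^b$ by $1+b$, with error $O(\zeta^2)$. Replace $e^z$ by its Taylor polynomial in $z$ of order $j_0=\lfloor s/(2\deg K)\rfloor$, with error $O(C^{j_0}/j_0!)=O(\epsilon)$. On each label, the resulting summands are polynomials of degree at most $s/2+\deg K+CN$. This is at most $s$ for small $\epsilon$, since $N=o(s)$. Their averages therefore equal their $\mu$-integrals.

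Now restore $e^z$ and expand the quotient, whose denominator is bounded away from zero. This turns (18) into (12). The same calculation, with $\epsilon n_j=e^{z_{\theta^0}(\omega_j)}+O(\epsilon)$ and $F(z_{\theta^0})=0$, gives

$$z(0)=z_{\theta^0}+O(\epsilon).$$

In particular, each component of $p(0)$ is within a factor $1+O(\zeta)$ of the corresponding component of the best response. Hence $V(q(0))\le1$ for small $\epsilon$.

*Step 3: The time bound.* By Lemma 4.2 and (16),

$$\dot\theta=\delta\bigl(\nabla f(\theta)+O(\zeta^2/\delta)\bigr),\qquad \theta(0)=\theta^0+O(\epsilon).$$

By (17), Lemma 4.3 applies in the time variable $\delta t$. It yields

$$|\dot\theta(t)|\ge c\,\delta\eta N^{2-k}=cA\sqrt\epsilon\qquad\text{for }\ 0\le t\le\frac{cN^{2k-4}}{\eta\delta}=\frac{cN^{k-2}}{A\sqrt\epsilon}.$$

We also have $|\dot\theta|\le C\|\dot z\|_\infty\le C\|\dot p\|_1$. By (3), $V\ge cA^2\epsilon$ on this interval, with $c$ independent of $A$. Fixing $A$ large enough proves (15).

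*Step 4: The uniform start.* Replace move $j$ by $n_j$ copies. Give a copy of $i$ against a copy of $j$ the common payoff

$$M_{ij}-\tau\log(\epsilon n_i)-\tau\log(\epsilon n_j).$$

Since $\log(\epsilon n_j)=z_{\theta^0}(\omega_j)+O(\epsilon)$, Lemma 4.1 again places these entries in $[-1,1]$ for small $\epsilon$.

The best response in the new game is the old best response to the aggregated frequencies, divided equally among copies. The uniform start of the new game is $p(0)$, divided in the same way. The new solution is therefore the old one divided equally among copies, and the divergences in (3) are unchanged. ■

Combining the two theorems gives the exact range in which the integrability estimate of [16] can be strengthened uniformly over games, for $\tau<1/2$.

*Corollary 4.1:* Let $0<\tau<1/2$. Then (1) holds for all sufficiently small $\epsilon$. Moreover, for $p>0$ and solutions from the uniform start,

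$$\sup_{m_1,m_2,M}\int_0^\infty V(q(t))^p\,dt<\infty\quad\Longleftrightarrow\quad p>\tfrac12.$$

*Proof:* Take $k=\max\{3,\lfloor2/(\pi\tau^2)\rfloor\}$. By (10) and $\tau_3=1/2$, we have $\tau<\tau_k$. Theorems 3.1 and 4.1 then give (1).

From the uniform start, the components of $q_i(t)$ obey the bounds (2), so $V\le8$. Hence

$$\int_0^\infty V^p\,dt=\int_0^8p\,\epsilon^{p-1}\operatorname{meas}\{t:V>\epsilon\}\,d\epsilon.$$

For $p>1/2$, Theorem 3.1 bounds this independently of the game. For $p\le1/2$, Theorem 4.1 with $k=3$ gives games in which the integral is at least

$$c\,\epsilon^{p-1/2}\,\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}.$$

This is unbounded as $\epsilon\to0$. ■

## V. CONCLUDING REMARKS

For fixed $\tau<2/\pi$, the worst-case time to reach $V\le\epsilon$ in identical interest games with payoffs in $[-1,1]$ is $\epsilon^{-1/2}$ up to logarithmic factors. For $\tau<1/2$, a logarithmic factor is unavoidable, and its exponent has order $1/\tau^2$.

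We have not determined that exponent exactly. As $\tau\to0$, our bounds on it are asymptotic to $2/(\pi\tau^2)$ and $1/\tau^2$. The construction gives no lower bound for $\tau\ge2/\pi$. All constants depend on $\tau$, so the results do not cover the regime in which $\tau$ decreases with $\epsilon$. They also concern only the differential equation (4). Corresponding rates for discrete-time FP with sampled moves would require a separate analysis of the noise.
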